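\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poa}{\mathrm{PoA}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hn}{\hat n}
\newcommand{\hc}{\hat c}

\title{Sharper Price of Anarchy Bounds via Predictions\\ in Series-Parallel Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When selfish users share a network, the rule that divides the cost of each edge determines how inefficient the equilibria can be. A decentralized rule must be fixed without knowing the number $n$ of users. Gkatzelis, Kollias, Sgouritsa, and Tan showed that overcharging, together with a prediction of $n$ with error $\delta$, yields a price of anarchy of $\min\{4(\delta+1),4n\}$ in symmetric games on series-parallel networks with arbitrary non-decreasing costs.

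We improve this theorem. For the same games, with users drawn from a finite universe, and for every $\eps\in(0,1]$, we achieve a price of anarchy of $1+\eps$ when the prediction is correct and $(1+\eps)\min\{\delta,n\}+O(\eps^{-3})$ in general. The first guarantee forces a leading coefficient of at least $1/(1+\eps)$ in the second, so our coefficient is optimal as $\eps\to0$. Another choice of parameters beats the earlier bound for every $\delta$ and $n$. If a bound $\Delta$ on the error is known, a different mechanism achieves $O(\Delta/\log\Delta)$, at the expense of the constant guarantee for correct predictions. Finally, on directed acyclic graphs with a large enough universe of users, no stable resource-aware mechanism has a bounded price of anarchy, even with $n\le5$ and $\delta\le2$.
\end{abstract}

\section{Introduction}
We study symmetric network cost-sharing games. Each of $n$ players chooses a path from a common source to a common terminal. An edge $e$ with $\ell$ users generates a cost $c_e(\ell)$, and a cost-sharing mechanism decides what each of these users pays. The mechanism is judged by its \emph{price of anarchy} (PoA), which compares the total payment in the worst pure Nash equilibrium with the least possible cost.

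A \emph{resource-aware} mechanism knows the network and its cost functions, but each edge sees only its own users. For general non-decreasing costs this is a serious handicap: the PoA is $\Omega(\sqrt n)$ already on parallel links~\cite{CGS17}. Gkatzelis, Kollias, Sgouritsa, and Tan~\cite{GKST22} therefore gave the mechanism a prediction $\hn$ of the number of players. Their main theorem for these games~\cite[Theorem 5]{GKST22} bounds the PoA on series-parallel networks by
\[
\min\{4(\delta+1),\,4n\},\qquad\text{where }\delta=|n-\hn|.
\]
In particular the \emph{consistency}, which is the guarantee for $\delta=0$, is $4$. To our knowledge this bound has not been improved. Its factor $4$ is the competitive ratio of an online algorithm that the mechanism imitates, and it is paid again for every unit of error. That work gives no matching lower bound, and it leaves the extension to more general graphs open. This leads to the following question.

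\begin{center}
\emph{How much efficiency must be lost per unit of prediction error,\\ and can this loss be bounded in general networks?}
\end{center}

\subsection{Our Results}
We use the model of~\cite{GKST22}, in which mechanisms may overcharge and the extra charges count toward the social cost. Players come from a finite universe, whose size does not enter the guarantees of Theorems~\ref{thm:main} and~\ref{thm:window}. Write $\mu=\min\{\delta,n\}$.

\medskip
\textbf{Improved Mechanisms for Series-Parallel Networks (Section~\ref{sec:sp}).}
Our main result, Theorem~\ref{thm:main}, gives the following bounds for all non-decreasing cost functions and all $\eps\in(0,1]$.
\begin{center}
\begin{tabular}{lcc}
\hline
 & consistency & PoA for arbitrary error\\ \hline
\cite{GKST22} & $4$ & $\min\{4\delta+4,\ 4n\}$\\
Theorem~\ref{thm:main}(a) & $1+\eps$ & $(1+\eps)\mu+128/\eps^3$\\
Theorem~\ref{thm:main}(b) & $1+\eps$ & $3\mu+6/\eps$\\
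Theorem~\ref{thm:main}(b), $\eps=1$ & $2$ & $\min\{3\delta+9/2,\ 3n\}$\\ \hline
\end{tabular}
\end{center}
The last row is strictly better than the first for every $\delta$ and $n$. Part (a) removes the factor $4$ from both the consistency and the dependence on the error, in exchange for an additive constant. The main new ingredient is the way we assign capacities to edges. Optimal solutions for different numbers of players compete for capacity at every parallel composition, with priorities that combine their local cost with their global scale.

If the designer knows that $\delta\le\Delta$, the bound of~\cite{GKST22} becomes $4(\Delta+1)$. Theorem~\ref{thm:window} lowers this to $O(\Delta/\log\Delta)$, giving up constant consistency. In particular, a PoA of $O(U/\log U)$ is achievable without any prediction when the universe has $U$ players.

\medskip
\textbf{Lower Bounds for Parallel Links (Section~\ref{sec:lb}).}
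For large universes, every stable mechanism with consistency $\gamma$ needs a coefficient of at least $1/\gamma$ in front of $\mu$. Thus constant consistency forces a linear dependence on both $\delta$ and $n$, and the coefficient in Theorem~\ref{thm:main}(a) is within a factor $(1+\eps)^2$ of optimal. For ordered mechanisms, which include ours and that of~\cite{GKST22}, any constant consistency forces a coefficient of at least $1$. Consistency $1+\eps$ also forces a PoA of $1/(4\eps)$ at $\mu=1$, so Theorem~\ref{thm:main}(b) has the right order in both of its terms.

\medskip
\textbf{Impossibility for Directed Acyclic Graphs (Section~\ref{sec:dag}).}
Gkatzelis et al.\ observed that their online algorithm fails on the Braess graph, and asked whether their results extend beyond series-parallel graphs. We show that no mechanism can extend them to all directed acyclic graphs. On one graph with twelve vertices, the PoA of every stable resource-aware mechanism is unbounded for $n\le5$, whatever the prediction, provided that the size of the universe exceeds an absolute constant.

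\subsection{Related Work}
Chen, Roughgarden, and Valiant~\cite{CRV10} initiated the design of cost-sharing protocols with a small PoA, and von Falkenhausen and Harks~\cite{vFH13} studied general costs on parallel links. Resource-aware protocols are due to Christodoulou and Sgouritsa~\cite{CS16}, who also used Ramsey theory for lower bounds. Christodoulou, Gkatzelis, and Sgouritsa~\cite{CGS17} studied such protocols with overcharging. Their $\Omega(\sqrt n)$ bound uses capacitated links of constant cost, as do our instances in Section~\ref{sec:lb}.

For symmetric games on directed acyclic graphs, Christodoulou et al.~\cite{CGLS20} obtained a constant PoA for concave costs, and an $\Omega(n)$ lower bound for convex costs without overcharging. Hanaka, Hirose, and Ono~\cite{HHO21} showed that fair sharing has unbounded PoA on capacitated acyclic graphs. Our impossibility result covers all stable mechanisms of the model, with overcharging and predictions.

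Our upper bounds build on two papers. The use of optimal solutions of geometrically increasing cost comes from Gkatzelis, Pountourakis, and Sgouritsa~\cite{GPS21}. From~\cite{GKST22} we take Lemma~\ref{lem:aug}, the idea of spreading a penalty so that all paths carry the same amount, and the form of the induction in Lemma~\ref{lem:over}. We do not treat the multicast games of~\cite{GKST22}.

Algorithms with predictions were popularized by Lykouris and Vassilvitskii~\cite{LV18}. Christodoulou, Christoforidis, Sgouritsa, and Vlachos~\cite{CCSV25,CCSV26} recently used demand predictions to design coordination mechanisms for congestion games with affine or polynomial latencies. In that different model, they show that requiring all equilibria to be optimal under a correct prediction can rule out any bounded worst-case guarantee~\cite{CCSV26}.

\section{Preliminaries}
A network $G$ has a source $s$ and a terminal $t$. Each edge $e$ has a non-decreasing cost function $c_e:\mathbb N\to\mathbb R_{\ge0}$ with $c_e(0)=0$. A set of $n\ge1$ players from the universe $\{1,\dots,U\}$ appears, and each player chooses an $s$--$t$ path. A \emph{flow} $x$ is the vector of edge loads of a multiset of such paths. Its \emph{value} is the number of paths, and its cost is $c(x)=\sum_e c_e(x_e)$. Flows are compared edge by edge. Let $\OPT(n)$ be the least cost of a flow of value $n$. As in~\cite{GKST22}, where it is normalized to $1$, we assume $\OPT(1)>0$.

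\medskip
\textbf{Mechanisms.}
Given the network, the universe, and a prediction $\hn\in\{1,\dots,U\}$, a resource-aware mechanism chooses functions $\hc_e\ge c_e$ with $\hc_e(0)=0$. If a set $S$ of players uses $e$, the mechanism divides $\hc_e(|S|)$ among them into nonnegative shares, which depend on the strategy profile only through $S$. A player pays the sum of her shares. We call $\hc_e(1)$ the \emph{solo price} of $e$.

\medskip
\textbf{Equilibria and Price of Anarchy.}
A profile is a pure Nash equilibrium (PNE) if no player can pay less by changing her own path. A mechanism is \emph{stable} if every set of players has a PNE. For a fixed network and prediction, $\poa(n)$ is the largest total payment in a PNE of any $n$ players, divided by $\OPT(n)$. The consistency is the worst-case value of $\poa(\hn)$. Throughout, $\delta=|n-\hn|$ and $\mu=\min\{\delta,n\}$.

\medskip
\textbf{Ordered Mechanisms.}
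In an ordered mechanism, the $\ell$-th user of $e$ in the order of the universe pays $\hc_e(\ell)-\hc_e(\ell-1)$. A player's payment then depends only on her own path and those of her predecessors. Hence a profile is a PNE exactly when the players, arriving in order, each choose a currently cheapest path. In particular, ordered mechanisms are stable.

\section{Improved Mechanisms for Series-Parallel Networks}\label{sec:sp}
We first show how penalties can confine the players to prescribed flows (Section~\ref{sec:chain}). We then construct the flow prescribed for $\hn$ players (Section~\ref{sec:cap}), and combine the two steps (Section~\ref{sec:main}). Section~\ref{sec:window} treats a known bound on the error.

\paragraph{Series-Parallel Graphs}
A series-parallel graph is a single edge, or it is composed of two smaller such graphs $C_1,C_2$. A \emph{series} composition identifies the terminal of $C_1$ with the source of $C_2$. A \emph{parallel} composition identifies the two sources and the two terminals. We fix a decomposition tree of $G$, call its nodes \emph{components}, and write $C_1,C_2$ for the children of $C$.

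For a flow $x$, let $x_C$ be the number of its paths that traverse $C$, and let $c_C(x)=\sum_{e\in C}c_e(x_e)$. We have $x_C=x_{C_1}=x_{C_2}$ in a series composition and $x_C=x_{C_1}+x_{C_2}$ in a parallel one. Descending the tree shows that if $x\le y$ and $x_C=y_C$, then $x$ and $y$ agree on all edges of $C$. Let $\OPT_C(q)$ be the least cost of routing $q$ players through $C$. It is non-decreasing in $q$ and additive over series compositions. For a parallel composition it is the minimum of $\OPT_{C_1}(q_1)+\OPT_{C_2}(q_2)$ over $q_1+q_2=q$.

\begin{lemma}[\cite{GKST22}]\label{lem:aug}
If $x,y$ are flows with $x_G<y_G$, then some $s$--$t$ path has $x_e<y_e$ on all its edges. Consequently, for every $m\ge x_G$ there is a flow $x'\ge x$ of value $m$ with $c(x')\le c(x)+\OPT(m)$.
\end{lemma}
\begin{proof}
The inequality $x_C<y_C$ passes to both children of a series composition and to at least one child of a parallel composition. This gives the path. For the second claim, let $y$ be optimal for $m$ players and add such paths one at a time. The result satisfies $x'_e\le\max\{x_e,y_e\}$ for all $e$.
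\end{proof}

\subsection{Enforcing a Chain of Flows}\label{sec:chain}
A \emph{chain} is a finite sequence of flows $u^0\le u^1\le\cdots$, with values $m_0\le m_1\le\cdots$, together with penalties
\[
W_k>c(u^k)-c(u^{k-1}),\qquad\text{where }u^{-1}=0\text{ and }m_{-1}=0.
\]
For each $k$ we define tolls $\tau^k_C$ from the root down, starting with $\tau_G^k=W_k$ and maintaining $\tau^k_C>c_C(u^k)-c_C(u^{k-1})$. Both children of a parallel composition inherit $\tau^k_C$. In a series composition we split $\tau_C^k$ between the children so that both strict inequalities hold. The tolls $\tau^k_e$ along any path through $C$ then sum to $\tau^k_C$.

The \emph{mechanism of the chain} is the ordered mechanism that charges the $\ell$-th user of $e$
\[
c_e(\ell)-c_e(\ell-1)+\sum_{k:\,u^k_e<\ell}\tau^k_e .
\]

\begin{lemma}\label{lem:chain}
Consider a PNE of this mechanism with $n$ players and flow $x$. For every $k$, the flow of the first $\min\{n,m_k\}$ players is at most $u^k$. The total payment is
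\[
c(x)+\sum_{k:\,m_k<n}(n-m_k)W_k .
\]
\end{lemma}
\begin{proof}
We use induction on $k$. We may assume that $n>m_{k-1}$ and that the first $m_{k-1}$ players produce exactly $u^{k-1}$. Every later player faces the tolls $\tau^0,\dots,\tau^{k-1}$ on every edge. These add $W_0+\dots+W_{k-1}$ to every path, so we may disregard them when comparing paths.

Suppose a player arrives at a flow $y$ with $u^{k-1}\le y\le u^k$ and $y_G<m_k$. Call $e$ \emph{open} if $y_e<u^k_e$. An open edge carries no further toll, so it costs at most $c_e(u_e^k)-c_e(u_e^{k-1})<\tau_e^k$. Every other edge costs at least $\tau^k_e$.

We claim that if $y_C<u^k_C$, then every cheapest path through $C$ consists of open edges, and so costs less than $\tau_C^k$. This is clear for an edge, and it is preserved by series composition. In a parallel composition, some child has $y_{C_b}<u^k_{C_b}$ and so offers a path of cost less than $\tau^k_C$. A child with $y_{C_b}=u^k_{C_b}$ has no open edge, so all its paths cost at least $\tau^k_C$. The claim follows.

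Taking $C=G$, the players in positions $m_{k-1}+1,\dots,m_k$ stay within $u^k$, and each pays her marginal cost plus $W_0+\dots+W_{k-1}$. Players beyond the last flow pay their marginal cost plus all the penalties. Summing over the players gives the formula.
\end{proof}

\subsection{Capacity Algorithm}\label{sec:cap}
We now construct a flow $u$ of value $\hn$ that will serve as $u^0$. The input consists of \emph{levels} $1\le n_1<\dots<n_K=\hn$ and a parameter $\lambda\ge1$. Write $z_i=\OPT(n_i)$.

\paragraph{The Benefits of Mixed Priorities}
Ideally $u$ would contain an optimal flow for every level, but its value is only $\hn$, so some levels must give way. An online algorithm favors the low levels. The players of a level may then have to follow routes chosen for several lower levels, and the bound on their payments accumulates the costs of all of them. We could instead favor, in each component, the levels that are cheapest there. This keeps each payment small, but many high levels can then add to the total cost. The parameter $\lambda$ interpolates between these two rules.

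\paragraph{Algorithm Definition}
Each component $C$ receives a capacity $u_C$ and a demand $d^i_C$ for each level $i$. Let $z^i_C=\OPT_C(d^i_C)$, and call $\lambda^i z_C^i$ the \emph{key} of level $i$ at $C$. We start with $u_G=\hn$ and $d^i_G=n_i$. Both children of a series composition inherit its capacity and demands. At a parallel composition $C$ we proceed as follows.
\begin{enumerate}
\item For each $i$, choose $a^i_1+a^i_2=d^i_C$ with $\OPT_{C_1}(a_1^i)+\OPT_{C_2}(a_2^i)=z_C^i$.
\item Set the capacities and demands of both children to $0$.
\item Take the levels in non-decreasing order of key, beginning a new level only if $u_{C_1}+u_{C_2}<u_C$. For level $i$ and each $b\in\{1,2\}$, increase $u_{C_b}$ in unit steps while $u_{C_b}<a^i_b$ and $u_{C_1}+u_{C_2}<u_C$. Then set $d^i_{C_b}=\min\{a^i_b,u_{C_b}\}$.
\end{enumerate}

The algorithm maintains $u_C=\max_i d^i_C$. Indeed, no demand of a child exceeds its capacity, and the last level to increase that capacity attains it. Since some level has $a_1^i+a_2^i=u_C$, Step 3 ends with $u_{C_1}+u_{C_2}=u_C$. Thus $u$ is a flow of value $\hn$. For both kinds of composition and every $i$,
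\begin{equation}\label{eq:super}
z^i_{C_1}+z^i_{C_2}\le z^i_C .
\end{equation}
It follows that $\sum_{e\in C}z^i_e\le z^i_C$, and hence
\begin{equation}\label{eq:total}
c_C(u)=\sum_{e\in C}\max_i z^i_e\le\sum_i z^i_C .
\end{equation}

We say that level $j$ is \emph{truncated} at a parallel composition $C$ if $d^j_{C_1}+d^j_{C_2}<d^j_C$. In that case the capacity ran out during or before the turn of $j$, so
\begin{equation}\label{eq:key}
\lambda^iz^i_C\le\lambda^jz^j_C\quad\text{for every level $i$ with positive demand in $C_1$ or $C_2$.}
\end{equation}

For a level $j$, define
\[
R^j_C=z^j_C+\sum_{i<j}(1-\lambda^{i-j})\,z^i_C,
\qquad
F^j_C=\sum_{i\le j}z^i_C+\sum_{i>j}\lambda^{j-i}z^j_C .
\]
Both are combinations of the $z^i_C$ with nonnegative coefficients that do not depend on $C$, so both satisfy the analogue of~\eqref{eq:super}. The first quantity bounds the payment of a single player.

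\begin{lemma}\label{lem:price}
Let $y$ be a flow with $y_C<d^j_C$. Then there is a path $P$ through $C$ with $y_e<u_e$ for all $e\in P$ and $\sum_{e\in P}c_e(y_e+1)\le R^j_C$.
\end{lemma}
\begin{proof}
We show by induction on $C$, for all $j$ at once, that there are a path $P$ and levels $i(e)$ with
\[
y_e<d^{i(e)}_e\ \text{ for all }e\in P,\qquad \sum_{e\in P}\lambda^{i(e)}z_e^{i(e)}\le\lambda^jz_C^j .
\]
For an edge, take $i(e)=j$. For a series composition, concatenate the paths of the children and use~\eqref{eq:super}. Now let $C$ be a parallel composition. If $j$ is not truncated at $C$, then $y_{C_b}<d^j_{C_b}$ for some $b$, and we use the path for $C_b$ and level $j$. Suppose that $j$ is truncated. Since $y_C<u_C$, there are $b$ and $i$ with $y_{C_b}<u_{C_b}=d^i_{C_b}$. We use the path for $C_b$ and level $i$. This suffices because $\lambda^iz^i_{C_b}\le\lambda^iz^i_C\le\lambda^jz^j_C$ by~\eqref{eq:super} and~\eqref{eq:key}.

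On this path, $y_e+1\le d_e^{i(e)}\le u_e$. Let $w_i$ be the sum of $z^i_e$ over the edges of $P$ with $i(e)=i$, so that $w_i\le z^i_C$. Then
\[
\sum_{e\in P}c_e(y_e+1)\le\sum_i w_i\le\sum_i\lambda^{i-j}w_i+\sum_{i<j}(1-\lambda^{i-j})w_i\le R^j_C.\qedhere
\]
\end{proof}

The next lemma bounds the total payment. The late players in its proof are handled as in~\cite[Lemma 8]{GKST22}. The difference is that the induction can stop wherever the level is truncated.

\begin{lemma}\label{lem:over}
Consider the mechanism of any chain with $u^0=u$. If $n\le n_j$, then the total payment in every PNE of $n$ players is at most
\[
\min\big\{c(u),\ \ nR^j_G,\ \ F^j_G+(\hn-n_j)R^j_G\big\}.
\]
\end{lemma}
\begin{proof}
We omit the superscript $j$ from $d$, $R$, and $F$. By Lemma~\ref{lem:chain}, the equilibrium flow satisfies $x\le u$ and nobody pays a toll. This gives the first bound. The paths of Lemma~\ref{lem:price} carry no toll either. Applying that lemma to $G$ and the flow of a player's predecessors shows that she pays at most $R_G$. This gives the second bound.

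Call a user of $C$ \emph{late in $C$} if she is not among its first $d_C$ users. Let $T_C$ be the total amount that these players pay inside $C$, and let $\delta_C=u_C-d_C\ge0$. We prove by induction that
\[
c_C(x)\le F_C+\delta_CR_C+T_C .
\]
Since $T_G=0$ and $\delta_G=\hn-n_j$, this gives the third bound.
\begin{itemize}
\item If $C$ is an edge $e$, then $c_e(x_e)\le c_e(d_e)+T_e\le F_e+T_e$.
\item If $C$ is a series composition, then $C,C_1,C_2$ have the same late players, and $\delta_C=\delta_{C_1}=\delta_{C_2}$. We add the inequalities of the children.
\item If $C$ is a parallel composition at which $j$ is truncated, then~\eqref{eq:super}--\eqref{eq:key} give
\[
c_C(x)\le c_C(u)\le\sum_i\big(z^i_{C_1}+z^i_{C_2}\big)\le F_C .
\]
Indeed, a term with $i\le j$ is at most $z^i_C$, and a nonzero term with $i>j$ is at most $z^i_C\le\lambda^{j-i}z_C^j$.
\item If $C$ is any other parallel composition, then $d_C=d_{C_1}+d_{C_2}$ and $\delta_C=\delta_{C_1}+\delta_{C_2}$. Consider a player who is late in $C_1$ but not in $C$. The flow $y$ of her predecessors has $y_{C_1}\ge d_{C_1}$ and $y_C<d_C$, so $y_{C_2}<d_{C_2}$. She could traverse $C_2$ instead, so by Lemma~\ref{lem:price} she pays at most $R_{C_2}$ inside $C_1$. At most $\delta_{C_1}$ players are late in $C_1$. Together with the symmetric argument, this shows
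\[
T_{C_1}+T_{C_2}\le T_C+\delta_{C_1}R_{C_2}+\delta_{C_2}R_{C_1}.
\]
Adding the inequalities of the children, we obtain
\[
c_C(x)\le F_{C_1}+F_{C_2}+(\delta_{C_1}+\delta_{C_2})(R_{C_1}+R_{C_2})+T_C\le F_C+\delta_CR_C+T_C.\qedhere
\]
\end{itemize}
\end{proof}

\subsection{Cost-Sharing Mechanism for an Unknown Prediction Error}\label{sec:main}

\paragraph{Cost-Sharing Mechanism}
Given $\beta\in(0,1]$ and $r>1$, put $\omega=\beta(r-1)/r$. We choose the levels from the top down. The top level is $\hn$. The next is the largest $q\ge1$ with $\OPT(q)<\omega\,\OPT(\hn)$. Below any level $q'<\hn$, the next is the largest $q\ge1$ with $\OPT(q)<\OPT(q')/r$. We stop when no such $q$ exists, and run the capacity algorithm to obtain $u$. By~\eqref{eq:total} and a geometric sum,
\begin{equation}\label{eq:cons}
c(u)\le\sum_i z_i<(1+\beta)z_K .
\end{equation}
We may therefore begin a chain with $u^0=u$ and $W_0=(1+\beta)z_K$. For $\eps\in(0,1]$ we consider the mechanisms of two such chains.
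\begin{itemize}
\item[(a)] Let $\eta=\eps/4$, and take $\beta=\eta$, $r=1+\eta$, and $\lambda=1+\eta^3$. Put $\theta_k=z_K/\eta^k$ for $k\ge0$. For $k=1,2,\dots$, let $m_k=\max\{q\le U:\OPT(q)\le\theta_k\}$, stopping once $m_k=U$. Extend $u^{k-1}$ to a flow $u^k$ of value $m_k$ by Lemma~\ref{lem:aug}, and set $W_k=(1+\eta)\theta_k$.
\item[(b)] Take $\beta=\eps$, $r=3/2$, and $\lambda=1$, and let the chain consist of $u^0$ alone. This mechanism does not use $U$.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1]$. On every series-parallel network with non-decreasing costs, both mechanisms are stable and have $\poa(\hn)\le1+\eps$. Moreover, for every $n$:
\begin{itemize}
\item[(a)] the first mechanism has $\poa(n)\le(1+\eps)\mu+128/\eps^3$;
\item[(b)] the second has $\poa(n)\le3\mu+6/\eps$, and for $\eps=1$ it has $\poa(n)\le\min\{3\delta+9/2,\,3n\}$.
\end{itemize}
\end{theorem}
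\begin{proof}
Both mechanisms are ordered, hence stable. The bound for $n=\hn$ follows from Lemma~\ref{lem:over} and~\eqref{eq:cons}, and it implies the other claims in that case.

\paragraph{Overprediction case: $\hn>n$.}
Let $j$ be the least index with $n\le n_j$. Then $K-j\le\hn-n_j\le\delta$. The choice of levels gives $z_j\le r\,\OPT(n)$ if $j<K$, and $z_K\le\OPT(n)/\omega$ if $j=K$.

Consider (a), where $\eta\le1/4$ and $2/\eta^3=128/\eps^3$. If $j=K$, then~\eqref{eq:cons} gives
$\poa(n)\le(1+\eta)/\omega=(1+\eta)^2/\eta^2\le2/\eta^3$.
Let $j<K$. Using $z_{j-h}\le r^{-h}z_j$ and $1-\lambda^{-h}\le h\eta^3$, we get
\begin{align*}
R^j_G&\le z_j\Big(1+\eta^3\sum_{h\ge1}hr^{-h}\Big)=(1+\eta+\eta^2)z_j\le(1+\eta)^3\,\OPT(n)\le(1+\eps)\OPT(n),\\
F^j_G&\le z_j\Big(\frac r{r-1}+\frac1{\lambda-1}\Big)\le(1+\eta)\Big(\frac{1+\eta}{\eta}+\frac1{\eta^3}\Big)\OPT(n)\le\frac2{\eta^3}\OPT(n).
\end{align*}
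By Lemma~\ref{lem:over}, the total payment is at most $F^j_G+\mu R^j_G$, as required.

For (b) we have $R^j_G=z_j$ and $\omega=\eps/3$. If $j<K$, then $F^j_G\le(3+K-j)z_j\le(3+\delta)z_j$. Lemma~\ref{lem:over} gives
\[
\poa(n)\le\tfrac32\min\{n,\,2\delta+3\}\ \text{ if }j<K,
\qquad
\poa(n)\le\tfrac3\eps\min\{n,\,1+\eps\}\ \text{ if }j=K .
\]
Since $\delta\ge1$, each of these implies both claims of (b).

\paragraph{Underprediction case: $\hn<n$.}
Here $\mu=\delta\le n-1$. For (a), choose $k\ge1$ with $m_{k-1}<n\le m_k$. Then $\OPT(n)\ge\theta_{k-1}$. We have $c(u^k)\le\sum_{i\le k}W_i$, so by Lemma~\ref{lem:chain} the total payment is at most
\[
\sum_{i\le k}W_i+\delta\sum_{i<k}W_i\le\frac{1+\eta}{1-\eta}\Big(\frac1\eta+\delta\Big)\theta_{k-1}\le\Big(\frac2{\eta^3}+(1+\eps)\delta\Big)\OPT(n).
\]

For (b), the first $\hn$ players produce $u$ and pay $c(u)\le2\,\OPT(n)$ in total. Each later player faces the toll $W_0\le2\,\OPT(n)$ on every path. By Lemma~\ref{lem:aug}, applied with an optimal flow of value $n$, she has a path whose marginal cost is at most $\OPT(n)$. Hence $\poa(n)\le2+3\delta\le3n$.
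\end{proof}

\subsection{Cost-Sharing Mechanism for a Known Bound on the Error}\label{sec:window}
The penalty of a flow in a chain is harmful only if many more players can arrive before the optimal cost grows. When $n$ is confined to a known interval, this cannot happen at many cost scales. We can therefore place the flows at scales where it does not happen.

\paragraph{Cost-Sharing Mechanism}
Let $L,\Delta\ge1$ be integers, and scale the costs so that $\OPT(\hn)=1$. Let $I=\{q\in\{1,\dots,U\}:|q-\hn|\le\Delta\}$. For $k\in\mathbb Z$, define
\[
N_k=\min I-1+\big|\{q\in I:\OPT(q)\le2^k\}\big|,
\qquad
g_k=\sum_{h\ge0}2^{-h}(N_{k+h+1}-N_{k+h}).
\]
For $q\in I$, we have $q\le N_k$ exactly when $\OPT(q)\le2^k$.

In each block $\{bL,\dots,bL+L-1\}$ with $b\in\mathbb Z$, \emph{select} an index $k_b$ that minimizes $g_k$. Go through the selected indices in increasing order, and \emph{keep} $k$ if $N_k\in I$ and either $k\ge0$ or $2^k\le16^L/\Delta$. Stop after keeping an index with $N_k=\max I$. Only finitely many indices are kept. For each kept $k$, extend the previous flow (initially $0$) to value $N_k$ by Lemma~\ref{lem:aug}, and give it the penalty $2^{k+1}$. This extension adds at most $2^k$ to the cost. Hence we obtain a chain in which the flow for $k$ costs at most $2^{k+1}$. We use the mechanism of this chain.

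\begin{theorem}\label{thm:window}
On every series-parallel network with non-decreasing costs, this mechanism is stable, has $\poa(\hn)\le5\cdot16^L$, and satisfies
\[
\poa(n)\le\frac{13\Delta}{L}+2\cdot4^L\qquad\text{whenever }\delta\le\Delta .
\]
For $\Delta\ge2$ and $L=\lceil\frac14\log_2\Delta\rceil$, this bound is $O(\Delta/\log\Delta)$.
\end{theorem}
\begin{proof}
The mechanism is ordered, hence stable. Fix $n\in I$. If $N_k<n$, choose $h\ge0$ with $N_{k+h}<n\le N_{k+h+1}$. Then $\OPT(n)>2^{k+h}$ and $n-N_k\le2^hg_k$, so
\[
2^{k+1}(n-N_k)\le2g_k\,\OPT(n).
\]
We have $\sum_{k\in\mathbb Z}g_k=2|I|\le6\Delta$, so the sum over the selected indices is at most $6\Delta/L$. By Lemma~\ref{lem:chain}, the penalties paid add up to at most $(12\Delta/L)\OPT(n)$.

It remains to bound the cost of the equilibrium flow $x$. Let $k^*$ be the least selected index with $\OPT(n)\le2^{k^*}$. Consecutive selected indices differ by less than $2L$, so $2^{k^*}\le4^L\OPT(n)$. If $k^*$ is kept, then $c(x)\le2\cdot4^L\OPT(n)$.

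Suppose that $k^*$ is not kept. We have $N_{k^*}\in I$, and by the minimality of $k^*$ the procedure has not stopped earlier. Hence $k^*<0$ and $2^{k^*}>16^L/\Delta$, which gives $\OPT(n)>4^L/\Delta$. Also $\OPT(n)<1$. The index $k_0\in\{0,\dots,L-1\}$ is kept, since $N_{k_0}\ge\hn$ while $N_k<\hn$ for all $k<0$. As $n\le N_{k_0}$,
\[
c(x)\le2^{L}\le2^{-L}\Delta\,\OPT(n)\le(\Delta/L)\OPT(n).
\]
This proves the bound for $\delta\le\Delta$.

For $n=\hn$ we again have $c(x)\le2^L$. Only negative kept indices contribute penalties, and each satisfies $\hn-N_k\le\Delta$ and $2^k\le16^L/\Delta$. These penalties add up to at most $4\cdot16^L$.
\end{proof}

With $\Delta=U$ and any $\hn$, the theorem covers every set of players. This gives a PoA of $O(U/\log U)$ without a prediction.

\section{Lower Bounds for Games with Parallel Links}\label{sec:lb}
A link with \emph{cost $a$ and capacity $m$} has $c(\ell)=a$ for $1\le\ell\le m$ and $c(\ell)=H$ for $\ell>m$. In each instance, $H$ is a constant larger than every other cost or total payment that appears in the argument.

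\begin{theorem}\label{thm:lb}
Let $\gamma\ge1$ and $M\in\mathbb N$. In each item below, if $U$ is large enough in terms of the parameters, there are a parallel-link network and a prediction with the stated property.
\begin{itemize}
\item[(i)] Let $0<\alpha<1/\gamma$. Every stable mechanism with $\poa(\hn)\le\gamma$ has $\poa(n)\ge\alpha\mu$ for some $n$ with $\mu=n\ge M$. If $\gamma=1+\eps$ with $0<\eps<1$ and $\alpha=1-\sqrt\eps$, then also $\poa(n)\ge(1-3\sqrt\eps)\,\delta$.
\item[(ii)] Let $0<\alpha<1$. Every ordered mechanism with $\poa(\hn)\le\gamma$ has $\poa(n)\ge\alpha\mu$ for some $n$ with $\mu=n\ge M$.
\item[(iii)] Let $\eps>0$. Every stable mechanism with $\poa(\hn)\le1+\eps$ has $\poa(n)\ge1/(4\eps)$ for $n=\delta=1$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Take one link of cost $1$ and capacity $D$, and $D$ \emph{small} links of cost $\alpha$ and capacity $1$. Let $\hn=2D$. A PNE of $\hn$ players exists and has total payment at most $\gamma(1+\alpha D)<H$. It therefore fills every link exactly. Let $n$ be the number of small links whose solo price is at most $1$. Then $1+\alpha n+(D-n)\le\gamma(1+\alpha D)$, that is,
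\[
n\ge\frac{(1-\gamma\alpha)D-(\gamma-1)}{1-\alpha}.
\]
For large $D$ this is at least $M$.

Remove all players except those on these $n$ links. Each remaining player pays at most $1$, and every empty link has solo price at least $1$. A move to an occupied link costs the same as before. So the remaining profile is a PNE. Its total payment is at least $\alpha n$, while $\OPT(n)\le1$ and $\delta=2D-n\ge n$.

For $\gamma=1+\eps$ and $\alpha=1-\sqrt\eps$, we have $(1-\gamma\alpha)/(1-\alpha)=1-\alpha\sqrt\eps>\alpha$. Hence $n\ge\alpha D$ for large $D$, and $\delta\le(2-\alpha)D\le D/\alpha$. It follows that $\poa(n)\ge\alpha^3\delta\ge(1-3\sqrt\eps)\delta$.

\smallskip
(ii) Choose $r>1$, and enlarge $M$ if necessary, so that $(1-3/M)/r\ge\alpha$. Choose $J$ with $r^J>4\gamma$. For each $j=1,\dots,J$, take a \emph{large} link of cost $r^j$ and capacity $M^j$. Add $D\ge\max\{2M^J,\sum_{j=1}^J r^j\}$ small links of cost $1$ and capacity $1$. Let $\hn$ be the total capacity, so that $\OPT(\hn)\le2D$.

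Let $1\le p_1\le\dots\le p_D$ be the solo prices of the small links. As in (i), a PNE of $\hn$ players fills every link exactly. Thus $\sum_ap_a\le2\gamma D$, and so $p_{M^J}\le4\gamma<r^J$. Let $j\ge1$ be the least index with $p_{M^j}<r^j$. Then $p_{M^{j-1}}\ge r^{j-1}$.

Now let $n=M^j$ players arrive. Each finds one of the $n$ cheapest small links empty, and so pays less than $r^j$. Hence no capacity is exceeded, and the large links $j,\dots,J$ stay empty. The other large links hold at most $2M^{j-1}$ players, and fewer than $M^{j-1}$ small links have a solo price below $r^{j-1}$. So at least $(1-3/M)n$ players pay at least $r^{j-1}$. Since $\OPT(n)\le r^j$ and $\delta\ge D\ge n$, the claim follows.

\smallskip
(iii) Take a link of cost $2\eps$ and capacity $1$, and a link of cost $1$ and capacity $2$. Let $\hn=2$. A PNE of two players has total payment at most $1+\eps$, so both use the second link. One of them pays at least $1/2$, so the solo price of the first link is at least $1/2$. A single player therefore pays at least $1/2$, whereas $\OPT(1)\le2\eps$.
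\end{proof}

\section{Games over Directed Acyclic Graphs}\label{sec:dag}
A mechanism that is not ordered can favor different players on different edges, which may allow one player to displace another from a blocking path. The graph below defeats every such mechanism. In its first part, two players can always be placed so that they block a third. Its second part offers the blocked player an expensive path, on which the other two will not want to join her.

\paragraph{The Network}
Let $B$ be a large number. Every edge has $c_e(\ell)=(\ell-1)B^4$ for $\ell\ge2$, so we specify only $c_e(1)$. All the resulting cost functions are convex. The \emph{main part} consists of the two paths
\[
Q_1:\ s\to a_1\to b_1\to a_3\to b_3\to t,\qquad Q_2:\ s\to a_2\to b_2\to a_4\to b_4\to t,
\]
whose edges have cost $1$, and of five \emph{shortcuts} of cost $B$:
\[
(s,b_1),\quad(a_1,b_2),\quad(a_2,b_3),\quad(a_3,b_4),\quad(a_4,t).
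\]
The \emph{Braess part} consists of the path $Q_0:s\to v\to w\to t$, whose edges have cost $B^2$, and of the edges $(s,w)$ and $(v,t)$ of cost $B^3$. The graph has twelve vertices. It is acyclic, as the order $s,a_1,a_2,b_1,b_2,a_3,a_4,b_3,b_4,v,w,t$ shows.

\begin{lemma}\label{lem:cut}
Give each edge of $Q_1\cup Q_2$ a sign, $+$ or $-$. Then there are signs $\sigma_1,\sigma_2$ and a set $X\subseteq Q_1\cup Q_2$ of edges that meets every $s$--$t$ path of the main part, such that all edges of $X\cap Q_h$ have sign $\sigma_h$, for $h=1,2$.
\end{lemma}
\begin{proof}
Let $e_1,\dots,e_6$ be the edges $(s,a_1),(s,a_2),(b_1,a_3),(b_2,a_4),(b_3,t),(b_4,t)$. Those with odd index lie on $Q_1$, and the others lie on $Q_2$. For $i=1,\dots,4$, the edges of the main part that leave $\{s,a_1,\dots,a_{i-1},b_1,\dots,b_i\}$ are exactly $e_i,e_{i+1},e_{i+2}$. If $e_i$ and $e_{i+2}$ have the same sign for some $i$, take these three edges as $X$. Otherwise $e_1$ and $e_5$ have the same sign, and so do $e_2$ and $e_6$. These four are exactly the edges of the main part that leave $\{s,b_1,a_3,b_3,b_4\}$, and we take them as $X$.
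\end{proof}

\begin{theorem}\label{thm:dag}
There is an absolute constant $U_0$ with the following property. Let $U\ge U_0$, $\rho\ge1$, and $B>30\rho$. On the network above, and for any prediction, every stable resource-aware mechanism has $\poa(n)>\rho$ for some $n\in\{2,3,4,5\}$. In particular, for $\hn=3$ this happens with $\delta\le2$.
\end{theorem}
\begin{proof}
Two players can use $Q_1$ and $Q_2$. Three can use the edge-disjoint paths $s\,b_1a_3b_4\,t$, $s\,a_1b_2a_4\,t$, and $s\,a_2b_3\,t$, at cost $5B+6$. To these we can add $Q_0$, or both $s\,v\,t$ and $s\,w\,t$. Thus $\OPT(n)\le15B^{n-2}$ for $2\le n\le5$. Suppose that the theorem fails. Then
\begin{equation}\label{eq:cheap}
\text{every PNE with $2\le n\le5$ players has total payment less than }B^{n-1}/2 .
\end{equation}
In particular, no edge is shared in such a PNE, so at most three players use the main part. For $n=2$ the players must use $Q_1$ and $Q_2$, so the solo prices on each of these paths sum to less than $B/2$. For $n=4$ some player must use $Q_0$, so its solo prices sum to less than $B^3/2$. For $n=5$ two players use the Braess part, and their paths must be $s\,v\,t$ and $s\,w\,t$.

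\paragraph{Choosing the players.}
Color each pair of players by recording, for every edge, whether the earlier player and whether the later player pays at least $B^3/2$ when exactly this pair uses the edge. The number of colors is an absolute constant. By Ramsey's theorem, if $U_0$ is large enough, there are five players all of whose pairs have the same color. From now on we use only these players.

Say that an edge \emph{repels} the earlier (or the later) player if that member of a pair pays at least $B^3/2$ on it. Since $\hc_e(2)\ge B^4$, every edge repels at least one of the two. Give an edge the sign $+$ if it repels the later player, and $-$ otherwise.

\paragraph{Joining a player on $Q_0$ is expensive.}
In a PNE of all five players, let $i$ use $s\,v\,t$ and let $j$ use $s\,w\,t$. Each of them pays at least $B^3$. If $i$ moved to $Q_0$, she would share $(w,t)$ with $j$ and pay less than $B^3/2$ on the other two edges. So her share of $(w,t)$ would exceed $B^3/2$. In the same way, the share of $j$ on $(s,v)$ would exceed $B^3/2$. Hence one edge of $Q_0$ repels the earlier player and another repels the later one. Anyone who joins a single user of $Q_0$ on that path therefore pays at least $B^3/2$.

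\paragraph{A bad equilibrium.}
Take $X,\sigma_1,\sigma_2$ from Lemma~\ref{lem:cut}. We place three players $i_0,i_1,i_2$ on $Q_0,Q_1,Q_2$, respectively, so that for $h=1,2$ the player $i_0$ is later than $i_h$ exactly when $\sigma_h=+$. If $\sigma_1\ne\sigma_2$, then $i_0$ is the middle one of the three. If $\sigma_1=\sigma_2$, then $i_0$ is the last or the first. In this case we assign the other two to $Q_1$ and $Q_2$ as in a PNE of their own two-player game.

Player $i_0$ pays less than $B^3/2$. Every other path of the Braess part contains an empty edge of cost $B^3$. Every path of the main part contains an edge of $X$, on which she would pay at least $B^3/2$. So she has no profitable deviation.

For $h=1,2$, player $i_h$ pays less than $B/2$. Any path with a shortcut or an edge of cost $B^3$ is more expensive, and so is $Q_0$. The only remaining option is $Q_{3-h}$. If $\sigma_1=\sigma_2$, this move is unprofitable, as it is in the two-player PNE. If $\sigma_1\ne\sigma_2$, then $i_h$ and $i_0$ lie on the same side of $i_{3-h}$ in the order. The set $X$ meets $Q_{3-h}$, and on such an edge $i_h$ would pay at least $B^3/2$.

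This profile is thus a PNE of three players with total payment at least $3B^2$, contradicting~\eqref{eq:cheap}.
\end{proof}

\section{Conclusion and Future Directions}
On series-parallel networks, a correct prediction allows nearly optimal equilibria. Up to an additive constant, each unit of error then adds about $1$ to the PoA, and this rate cannot be improved as the consistency tends to $1$. On directed acyclic graphs, no bound in terms of $n$ and $\delta$ is possible.

Several questions remain open. With leading coefficient $1+\eps$, the best additive term lies between $\Omega(1/\eps)$ and $O(1/\eps^3)$. For a fixed consistency $\gamma>1$ and mechanisms that need not be ordered, the best leading coefficient lies between $1/\gamma$ and $1$. Our linear lower bounds assume constant consistency, so they do not determine the optimal PoA without predictions. Finally, Theorem~\ref{thm:dag} uses directed edges and steeply growing costs. It leaves room for positive results on undirected graphs, on intermediate classes of networks, and for cost functions of bounded growth.

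\end{document}
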